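\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\probab}{\mathbb{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Smoothed Analysis of Belief Propagation\\ for Flows and Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation (BP) finds minimum-cost flows and maximum-weight bipartite matchings whenever the optimum is unique, but near-ties can make it arbitrarily slow. Brunsch, Cornelissen, Manthey, and R\"oglin showed that slow runs are rare if the costs are independent with densities at most $\phi$. On a graph with $n$ nodes and $m$ edges, more than $t$ iterations are needed with probability $O(n^2m\phi/t)$ for flows and $O(nm\phi/t)$ for matchings. They also proved a lower bound of $\Omega(n\phi/t)$.

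We give short, self-contained proofs of all three bounds. One volume argument, modeled on Ta-Shma's proof of the isolation lemma, shows that the optimum is likely to survive a simultaneous change of the costs to its disadvantage. Convergence of BP follows directly from this property. For the assignment problem and for non-perfect $b$-matchings, the proof also improves the upper bound to $2m\phi/t$.
\end{abstract}

\section{Belief Propagation}

Belief propagation (BP) applies the dynamic program for trees to graphs that may have cycles. Every node repeatedly tells its neighbors what their choices would cost it, and a solution is read off from these messages. In general, this solution need not converge. Matching and flow problems are among the few cases in which it is known to reach the optimum.

\subsection{Belief Propagation for Matching and Flow Problems}

Bayati, Shah, and Sharma~\cite{BSS} proved that BP solves the assignment problem with weights in $[0,1]$ in $O(n/\delta)$ iterations, where $\delta$ is the gap between the two best solutions. Holldack~\cite{Holldack} showed that this is tight. Bayati, Borgs, Chayes, and Zecchina~\cite{BBCZ} and Sanghavi, Malioutov, and Willsky~\cite{SMW} treated matchings in general graphs whose linear programming relaxation has a unique, integral optimum. Gamarnik, Shah, and Wei~\cite{GSW} obtained a pseudo-polynomial bound for min-cost flow. Park and Shin~\cite{PS} later gave a general convergence criterion, whose bound for flows depends on the capacities.

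\subsection{Smoothed Analysis}

Smoothed analysis~\cite{ST} measures an algorithm on adversarial inputs that are subject to noise. We use the model of Brunsch, Cornelissen, Manthey, and R\"oglin~\cite{BCMR}. The graph and all constraints are arbitrary. The costs or weights of the edges are independent random variables in $[0,1]$, each with its own density, which is bounded by $\phi\ge1$.

Brunsch et al.\ bound the gap $\delta$ and insert the result into the convergence theorems above. For matchings, they use the isolation lemma of Beier and V\"ocking~\cite{BV}. For flows, they prove a continuous version of an isolation lemma from~\cite{GSW} by analyzing two threshold events per edge. Their lower bound rests on constructing and decomposing alternating paths in a computation tree.

\subsection{Our Results}

We reprove the tail bounds of~\cite{BCMR} for the number $\tau$ of iterations. For min-cost flow, we show $\probab(\tau>t)\le 2n^2m\phi/t$ for arbitrary capacities and budgets (Theorem~\ref{thm:flow}). For matching problems with an integral relaxation, we show $\probab(\tau>t)\le 2nm\phi/t$, and we remove the factor $n$ for the assignment problem and for non-perfect $b$-matchings (Theorem~\ref{thm:matching}). The lower bound $\Omega(n\phi/t)$ is proved in the average case and for complete bipartite graphs with smoothed weights (Theorems~\ref{thm:average} and~\ref{thm:smoothed}). For the algorithm of Sanghavi et al., our two bounds agree up to a constant factor (Section~\ref{sec:variants}). We do not discuss fractional optima, which are the subject of a remark in~\cite{BCMR}.

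The simplification comes from dropping $\delta$. A gap is a statement about whole solutions, and work is needed to turn it into a statement about the long walks that BP explores. Lemma~\ref{lem:iso} instead provides a margin on every edge at its lower or upper bound, and these margins add up along any walk. The same lemma serves flows and matchings. We invoke no earlier isolation lemma or convergence theorem, and we assume only basic linear programming. The entire proof for flows consists of Lemma~\ref{lem:iso} and Section~\ref{sec:flow}. For matchings, one induction replaces the computation trees in both the upper and the lower bound.

Several ingredients are borrowed. Moving the weights in favor of the optimum is an injection, and this is the idea of Ta-Shma's proof~\cite{TaShma} of the discrete isolation lemma. Faber and Harris~\cite{FH} present it for monotonically rescaled weights. Closest to Lemma~\ref{lem:iso} is the work of Friedlander~\cite{Friedlander}, who translates optimality cones to bound the stability radius for Gaussian costs over $0/1$ polytopes. We translate in quantile coordinates, which handles all bounded densities, and we allow arbitrary capacities. The exchange along a path in Section~\ref{sec:flow} is that of~\cite{BSS,GSW}. Dual prices were used to analyze BP on computation trees by Sanghavi~\cite{Sanghavi} and Bayati et al.~\cite{BBCZ}. Our lower bound instances are those of~\cite{BCMR} with different constants.

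\section{Definitions and Problem Statement}

Throughout, $G=(V,E)$ is a loopless graph with $n$ nodes and $m$ edges, all instances are feasible, and $t$ is a positive integer.

\subsection{Maximum-Weight Matching and Min-Cost Flow}

Let $G$ be simple and undirected, with edge weights $w_{ij}$ and positive integers $b_i$ for $i\in V$. A \emph{$b$-matching} is an edge set in which each node $i$ has degree at most $b_i$. It \emph{saturates} $i$ if this degree is $b_i$. We seek a heaviest $b$-matching. In the \emph{perfect} problem all nodes must be saturated, and in the \emph{non-perfect} problem they need not be. The \emph{assignment problem} is the perfect problem with $b\equiv1$ on $K_{n/2,n/2}$. The \emph{relaxation} imposes the degree constraints on vectors in $[0,1]^E$. Its vertices are integral if $G$ is bipartite.

In the min-cost flow problem, $G$ is directed, with costs $c_e$, capacities $u_e$, and budgets $b_i$. A \emph{flow} is a vector $f\in\prod_e[0,u_e]$ whose net outflow at each node $i$ is $b_i$. We minimize $c\cdot f$.

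In all these linear programs the optimum is almost surely unique, since two given vertices tie with probability zero.

\subsection{Belief Propagation}

\paragraph{Matching.}
In iteration $r$, node $i$ sends its neighbor $j$ the \emph{offer} $\mu^r_{i\to j}$, given by $\theta^0_{i\to j}=0$ and
\begin{equation}\label{eq:bp}
\mu^r_{i\to j}=w_{ij}-\theta^r_{i\to j},\qquad
\theta^{r+1}_{i\to j}=\text{the $b_i$-th largest of the offers $\mu^r_{\ell\to i}$ with $\ell\ne j$.}
\end{equation}
If there are fewer than $b_i$ such offers, the value is $-\infty$. Each node selects the edges of its $b_i$ largest incoming offers. In the non-perfect problem, negative values of $\theta$ are replaced by $0$, and a node keeps only the positive ones among its $b_i$ largest offers. These are the algorithms of~\cite{BBCZ}, written for maximization. For the non-perfect problem, one may also use the \emph{edge rule} of~\cite{SMW}, which selects $ij$ if $w_{ij}>\theta^r_{i\to j}+\theta^r_{j\to i}$ and rejects it if the opposite strict inequality holds.

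The vector messages of~\cite{BSS}, which are used in~\cite{BCMR}, lead to the same decisions as~\eqref{eq:bp}. Indeed, let $d^r_{i\to j}$ be the entry for matching $j$ to $i$ minus the common value of the other entries. Then $d^0_{i\to j}=w_{ij}$ and $d^{r+1}_{i\to j}=w_{ij}-\max_{\ell\ne j}(w_{\ell i}+d^r_{\ell\to i})$. Hence $w_{ij}+d^r_{i\to j}=2\mu^r_{i\to j}$, and this is the belief of $j$ in $i$ up to a term independent of $i$.

\paragraph{Flow.}
In the algorithm of~\cite{GSW}, node $i$ sends a function $g^r_{i\to e}$ to each incident edge $e$. Here $g^0_{i\to e}=0$ and
\begin{equation}\label{eq:bpflow}
g^{r+1}_{i\to e}(z)=\min\sum_{a\ni i,\ a\ne e}\bigl(c_af_a+g^r_{j(a)\to a}(f_a)\bigr),
\end{equation}
where $j(a)$ is the other end of edge $a$. The minimum is over all values $f_a\in[0,u_a]$ that, together with $f_e=z$, meet the budget of $i$, and $\min\emptyset=\infty$. The estimate for $e=(i,j)$ is any $z\in[0,u_e]$ that minimizes $c_ez+g^r_{i\to e}(z)+g^r_{j\to e}(z)$.

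\medskip
For each algorithm, $\tau$ is the first iteration from which on all estimates agree with the optimum. Other conventions for counting iterations affect only the constants.

\section{Isolation Lemma for Matchings and Flows}

Let $P\subseteq\prod_e[0,u_e]$ be a nonempty polytope. For $x\in P$, define the sign vector $s=s(x)$ by
\[
s_e=\begin{cases}+1&\text{if $x_e=0$,}\\ -1&\text{if $x_e=u_e>0$,}\\ 0&\text{otherwise.}\end{cases}
\]
Every $f\in P$ satisfies $s_e(f_e-x_e)\ge0$. Thus, if $x$ has minimum cost in $P$, it still does after any of the costs $c_e$ are moved in the direction $s_e$. The lemma says that we can usually move all of them in the opposite direction as well.

\begin{lemma}\label{lem:iso}
Let the $m$ costs $c_e$ be independent, with values in a compact interval $I$ and densities at most $\phi$, and let $\eps>0$. With probability at least $1-2\eps\phi m$, the vertex $x$ of $P$ that is optimal for $c$ is also optimal for $c'=c-\eps s(x)$, and $c'\in I^E$.
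\end{lemma}

\begin{proof}
Let $h=\eps\phi$. We may assume $h<1/2$. Generate the costs as $Q(z)=(Q_e(z_e))_{e\in E}$, where $z$ is uniform in $(0,1)^E$ and $Q_e$ is the quantile function of $c_e$. The distribution function of $c_e$ is $\phi$-Lipschitz, so moving $z_e$ by $h$ moves $Q_e(z_e)$ by at least $\eps$ in the same direction.

For each vertex $x$, let
\[
A_x=\{z\in(h,1-h)^E : x\text{ is optimal for }Q(z)\},\qquad B_x=A_x+hs(x)\subseteq(0,1)^E.
\]
Take a point $z+hs(x)$ of $B_x$, with costs $c=Q(z+hs(x))$. Then $c'=c-\eps s(x)$ lies coordinatewise between $Q(z)$ and $c$. So $c'\in I^E$, and both $c'$ and $c$ arise from $Q(z)$ by moving costs in the directions $s_e(x)$. Hence $x$ is optimal for both, and the desired event holds on $B_x$.

Since the optimum is almost surely unique, the sets $B_x$ are disjoint up to null sets. They are translates of sets that cover $(h,1-h)^E$. Their union therefore has volume at least $(1-2h)^m\ge1-2hm$.
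\end{proof}

\section{Upper Tail Bounds}

\subsection{Maximum-Weight Matching}

Let $M$ be a feasible $b$-matching. Its sign vector $s$ is $-1$ on $M$ and $+1$ elsewhere. For $\eps\ge0$, we call $y\in\mathbb R^V$ \emph{$\eps$-prices} for $M$ if
\begin{equation}\label{eq:prices}
s_{ij}(y_i+y_j-w_{ij})\ge\eps\qquad\text{for all $ij\in E$.}
\end{equation}
In the non-perfect problem, we also require $y\ge0$, with $y_i=0$ at unsaturated nodes. For $\eps=0$, these are the complementary slackness conditions. So $0$-prices exist if and only if $M$ is optimal for the relaxation.

\begin{lemma}\label{lem:prices}
If all weights are in $[0,W]$ and $M$ is optimal for the relaxation, then $M$ has $0$-prices in $[-nW,nW]$. For the non-perfect problem and the assignment problem, it has $0$-prices in $[0,W]$.
\end{lemma}

\begin{proof}
In the non-perfect problem, a node with $y_i>0$ lies on an edge $ij\in M$, so $y_i\le w_{ij}-y_j\le W$. This covers the assignment problem too: every fractional matching of $K_{n/2,n/2}$ can be increased to a fractional perfect matching, so $M$ is also optimal for the non-perfect relaxation.

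For the general perfect problem, choose $0$-prices that minimize $\sum_i|y_i|$. If some $|y_i|$ exceeds $nW$, then the sorted list of $0$ and the numbers $|y_i|$ has a gap longer than $W$. Move all prices beyond this gap towards $0$ by the same small amount. A sum $y_i+y_j$ changes only if $|y_i+y_j|>W$, and then~\eqref{eq:prices} is strict. So we still have $0$-prices, contradicting minimality.
\end{proof}

\begin{lemma}\label{lem:induction}
Let $y$ be $\eps$-prices for $M$ with $|y_i|\le Y$ for all $i$, and let $\rho_r=\max\{0,Y-r\eps\}$. Then
\begin{equation}\label{eq:invariant}
s_{ij}(y_i-\theta^r_{i\to j})\le\rho_r
\end{equation}
for all $r\ge0$ and all adjacent $i,j$. If $\eps>0$, then BP selects $M$ in every iteration $r\ge Y/\eps$.
\end{lemma}

\begin{proof}
The case $r=0$ is clear. Subtracting~\eqref{eq:invariant} for $\ell\to i$ from~\eqref{eq:prices} gives
\begin{equation}\label{eq:offers}
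s_{\ell i}(y_i-\mu^r_{\ell\to i})\ge\eps-\rho_r\ge-\rho_{r+1}.
\end{equation}
So the offers to $i$ along $M$ are at least $y_i-\rho_{r+1}$, and all other offers to $i$ are at most $y_i+\rho_{r+1}$.

If $ij\in M$, then fewer than $b_i$ of the offers in~\eqref{eq:bp} come along $M$. Hence $\theta^{r+1}_{i\to j}\le y_i+\rho_{r+1}$. In the non-perfect problem, truncation at $0$ preserves this because $y_i\ge0$. If $ij\notin M$ and $i$ is saturated, then $b_i$ of these offers come along $M$, so $\theta^{r+1}_{i\to j}\ge y_i-\rho_{r+1}$. If $ij\notin M$ and $i$ is unsaturated, then $\theta^{r+1}_{i\to j}\ge0=y_i$. This proves~\eqref{eq:invariant}.

If $\eps>0$ and $\rho_r=0$, then by~\eqref{eq:offers} the offers along $M$ are strictly above $y_i$ and the others are strictly below. Thus $i$ selects exactly its edges in $M$. The edge rule is correct as well, since~\eqref{eq:prices} and~\eqref{eq:invariant} give $s_{ij}(\theta^r_{i\to j}+\theta^r_{j\to i}-w_{ij})\ge\eps$.
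\end{proof}

\begin{theorem}\label{thm:matching}
Let $Y=1$ for the non-perfect problem and the assignment problem, and let $Y=n$ otherwise. Then
\[
\probab(\text{the optimum of the relaxation is integral and }\tau>t)\le 2Ym\phi/t.
\]
In particular, $\probab(\tau>t)\le2Ym\phi/t$ for bipartite graphs.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:iso} to the relaxation with costs $-w$ and $\eps=Y/t$. Except with probability $2Ym\phi/t$, the optimum is also optimal for the weights $w+\eps s\in[0,1]^E$. If it is integral, Lemma~\ref{lem:prices} gives $0$-prices in $[-Y,Y]$ for these weights. They are $\eps$-prices for $w$, so $\tau\le t$ by Lemma~\ref{lem:induction}.
\end{proof}

\begin{remark}
In~\cite{BCMR}, a bipartite graph with equal sides may also be completed by edges of weight $0$. The algorithm of~\cite{BSS} then presupposes that the completed assignment problem has a unique optimum. In that case, the heaviest matching of the original graph misses at most one node on each side. Take its $\eps$-prices for the non-perfect problem, add $2\eps/5$ at the matched nodes, and subtract $\eps/5$ at the missed ones. For $\eps=5/t$, this gives $(1/t)$-prices in $[-1,1]$ for the completed problem. So the probability that its optimum is unique and $\tau>t$ is at most $10m\phi/t$, where $m$ counts only the original edges.
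\end{remark}

\subsection{Min-Cost Flow}\label{sec:flow}

The \emph{computation tree} $T^r(e)$ starts from a root copy of $e$, whose two ends have depth $0$. Each node of depth less than $r$ receives a copy of every other edge at its original in $G$, leading to a new child. Copies inherit directions, costs, capacities, and budgets. A \emph{tree flow} obeys all capacities, and it obeys the budgets at depths less than $r$. Recursion~\eqref{eq:bpflow} is the dynamic program on this tree: by induction, $g^r_{i\to e}(z)$ is the least cost of the part below $i$ when the root carries $z$. So every estimate for $e$ in iteration $r$ is the root value of a cheapest tree flow.

\begin{theorem}\label{thm:flow}
BP for min-cost flow satisfies $\probab(\tau>t)\le2n^2m\phi/t$.
\end{theorem}

\begin{proof}
We may assume $t\ge n$. Apply Lemma~\ref{lem:iso} with $\eps=n^2/t$. Except with probability $2n^2m\phi/t$, the optimal flow $x$ is also optimal for $c'=c-\eps s\in[0,1]^E$. We show that then $\tau\le t$.

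Otherwise, for some $r\ge t$ and some $e$, a cheapest tree flow $f$ on $T^r(e)$ differs from $x$ at the root. Copy $x$ to the tree. Orient the tree edges with $f>x$ forwards and those with $f<x$ backwards. As $f-x$ is conserved at all depths less than $r$, the root extends in both directions to a directed path $R$ with $2r+1$ edges, whose ends have depth $r$. Write $c(R)$ for its cost, with backward edges counted negatively. Pushing a small amount of flow against $R$ moves $f$ towards $x$ on $R$ and gives another tree flow. Since $f$ is cheapest, $c(R)\le0$.

In $G$, the path $R$ is a walk in the residual network of $x$: it uses an edge $a$ forwards only if $x_a<u_a$, and backwards only if $x_a>0$. This network has no negative cycle for $c'$, because $x$ is optimal for $c'$. Deleting cycles from the walk leaves at most $n-1$ edges, so $c'(R)\ge-(n-1)$.

Passing from $c'$ to $c$ adds $\eps$ to each step of $R$ on an edge with $s_a\ne0$ and leaves the other steps unchanged. The edges with $s_a=0$ form a forest, since flow could be pushed both ways around a cycle of them, whereas $x$ is a vertex. The walk never uses the same edge twice in a row, so it cannot stay in this forest for $n$ consecutive steps. At least $\lfloor(2r+1)/n\rfloor\ge t/n$ steps therefore gain $\eps$, and
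\[
c(R)\ge-(n-1)+\eps t/n=1,
\]
a contradiction.
\end{proof}

\section{Lower Tail Bounds}

In this section, $b\equiv1$ and $n$ is a multiple of $4$. We consider BP for perfect matchings first and turn to the other algorithms in Section~\ref{sec:variants}.

\subsection{Average-Case Analysis}

A \emph{block} is a copy of $K_{2,2}$. We denote its edges by $e_{pq}$ and their weights by $w_{pq}$, where $p,q\in\{1,2\}$, and we put $D=w_{12}+w_{21}-w_{11}-w_{22}$. The block is \emph{slow} if
\[
w_{11}-w_{12}\ge0.04\qquad\text{and}\qquad 0<tD<0.02.
\]
In an isolated block, \eqref{eq:bp} reads $\mu^{r+1}_{i\to j}=w_{ij}-\mu^r_{\ell\to i}$, where $\ell$ is the other neighbor of $i$. Going once around the cycle gives
\begin{equation}\label{eq:drift}
\mu^{r+4}_{i\to j}=\mu^r_{i\to j}+\begin{cases}D&\text{on $e_{12}$ and $e_{21}$,}\\-D&\text{on $e_{11}$ and $e_{22}$.}\end{cases}
\end{equation}
The optimum of a slow block is $\{e_{12},e_{21}\}$. But in iteration $4t$, the common node of $e_{11}$ and $e_{12}$ receives the offers $w_{11}-tD>w_{12}+tD$ and selects the wrong edge.

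If $n/4$ blocks are slow independently, each with probability at least $\pi$, then some block is slow with probability at least
\begin{equation}\label{eq:some}
1-(1-\pi)^{n/4}=\Omega(\min\{1,n\pi\}).
\end{equation}

\begin{theorem}\label{thm:average}
For the disjoint union of $n/4$ blocks with uniform weights in $[0,1]$, we have $\probab(\tau>t)=\Omega(\min\{1,n/t\})$. In particular, $\tau$ has infinite expectation already for $K_{2,2}$.
\end{theorem}

\begin{proof}
With probability $10^{-3}$, a block has $w_{11}\in[0.7,0.8]$ and $w_{12},w_{21}\in[0.5,0.6]$. It is then slow if $w_{22}$ falls into a certain subinterval of $[0.18,0.5]$ of length $0.02/t$. Now use~\eqref{eq:some}.
\end{proof}

\subsection{Smoothed Analysis}

\begin{theorem}\label{thm:smoothed}
For every $\phi\ge25$, there are densities bounded by $\phi$ for the weights of $K_{n/2,n/2}$ such that $\probab(\tau>t)=\Omega(\min\{1,n\phi/t\})$ for all $t$.
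\end{theorem}

\begin{proof}
Partition the nodes into $n/4$ blocks. Draw each weight uniformly from $[a,a+1/\phi]$, where
\[
a=0.96\text{ for }e_{11},\qquad a=0.88\text{ for }e_{12},e_{21},\qquad a=0.8\text{ for }e_{22},
\]
and $a=0$ for edges between blocks. Then $w_{11}-w_{12}\ge0.04$ in every block. Moreover, $\phi D$ is distributed as a sum of four independent uniform variables on $[-\frac12,\frac12]$, whose density on $[0,1]$ is at least $1/6$. So each block is slow with probability at least $\frac16\min\{1,0.02\phi/t\}$. By~\eqref{eq:some}, it remains to show that a slow block still errs in iteration $4t$.

Subtract $0.8$ from all weights. This lowers all offers by $0.8$ in even iterations and leaves them unchanged in odd ones, so it affects no decision. The weights are now in $[0,0.2]$ inside blocks and at most $-0.76$ between blocks. By Lemma~\ref{lem:prices}, the optimum of each block has $0$-prices in $[0,0.2]$. These prices also satisfy~\eqref{eq:prices} between blocks. Hence the union of the block optima is optimal, and~\eqref{eq:invariant} holds with $\eps=0$ and $Y=0.2$. On edges between blocks, it gives $\theta^r_{i\to j}\ge-0.2$. So all offers between blocks are at most $-0.56$ at all times.

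If a slow block is run in isolation, its offers in iterations $0,\dots,3$ are alternating sums of at most four weights, and thus at least $-0.4$. By~\eqref{eq:drift}, they stay above $-0.42$ up to iteration $4t$. By induction on the iteration, no outside offer attains a maximum in~\eqref{eq:bp} for an edge of this block during that time. The block thus computes the same offers as in isolation and makes the same wrong selection.
\end{proof}

\subsection{Other Variants of Belief Propagation}\label{sec:variants}

Take $n/4$ disjoint blocks, so that $m=n$. Use the block weights of Theorem~\ref{thm:average} if $\phi<25$ and those of Theorem~\ref{thm:smoothed} otherwise. The proofs above show that, with probability $\Omega(\min\{1,n\phi/t\})$, some slow block satisfies $w_{11}\ge0.7$ and $w_{12},w_{21}\in[w_{11}-0.3,\,0.92]$. Such a block also misleads the following two algorithms in iteration $4t$.

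For min-cost flow, direct all edges from one side to the other, with budgets $\pm1$, unit capacities, and costs $1-w$. Then $T^{4t}(e_{12})$ is a path, and a tree flow alternates between its root value $z$ and $1-z$. Its cost has slope $1-w_{12}-2tD>0$ in $z$. So BP estimates $0$, while the optimal value is $1$.

For the non-perfect problem, two updates give $\theta^{r+2}\le\max\{0,w_e-w_{e'}+\theta^r\}$, where $e$ and $e'$ are the next two edges upstream and $\theta^r$ is the value on $e'$. Thus one of the two values $\theta^{4t}$ on $e_{11}$ is at most the largest partial sum, possibly empty, of $2t$ terms that alternate between $w_{12}-w_{22}=D+w_{11}-w_{21}$ and $w_{21}-w_{11}$. This is at most $tD+0.3<0.32$, and the other value is symmetric. Since $w_{11}\ge0.7$, the edge rule wrongly selects $e_{11}$. For the algorithm of~\cite{SMW}, the bound $2m\phi/t$ of Theorem~\ref{thm:matching} is therefore tight up to a constant factor for $t\ge m\phi$.

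\end{document}
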